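\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\EX}{\mathbf{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ot}{\otimes}
\newcommand{\Cp}{C_{\mathrm{prod}}}
\newcommand{\Cu}{C_{\mathrm{ub}}}

\title{Unital Qubit Queue-channels:\\ Sharp Limits on Entangled Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a quantum queue-channel each qubit decoheres while it waits in a buffer, so
consecutive qubits see correlated noise. Consider unital qubit noise and a
receiver that knows the waiting times. Siddhu et al.\ showed that the classical
capacity equals the averaged Holevo information $\Cu$ if the encoder also knows
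the waiting times, or if one input state is optimal at every waiting time. We
determine what can happen without these assumptions. Let $C$ be the capacity
when the encoder does not know the waiting times, and let $\Cp$ be the same
capacity with product codewords. We prove that
$C-\Cp\le(1-\ln2)(\Cu-\Cp)$. It follows that entangled encoding raises the
capacity by at most a factor $\ln2/(2\ln2-1)\approx1.794$, and by at most
$(1-\ln2)/(2\ln2)\approx0.221$ bits per qubit. All three constants are optimal.
More precisely, the closure of the set of attainable triples $(\Cp,C,\Cu)$ is an
explicit tetrahedron, and M/M/1 queues in heavy traffic with suitably chosen
noise approach every point of it. The main step is a sharp stability version of
King's additivity theorem for products of unital qubit channels.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A qubit held in the buffer of a quantum network loses coherence, and the loss
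depends on how long it is held. Queue-channels~\cite{CJM,MJC} describe this by
applying a channel $\Phi_w$ to a qubit that waits for time $w$. Neighbouring
qubits in a long queue wait for nearly the same time, so they see nearly the
same noise. The receiver can learn this noise from time stamps. The encoder, on
the other hand, usually has to prepare its codeword before the waiting times
are known.

Siddhu, Chatterjee, Jagannathan, Mandayam and Tayur~\cite{SCJMT} studied this
model for unital qubit channels $\Phi_w$. The capacity per qubit is at most
$\Cu=\EX\,\chi(\Phi_W)$, the Holevo information averaged over the stationary
waiting time $W$. They proved that product encoding and product decoding attain
$\Cu$ in two cases. In the first, the encoder knows the waiting times in
advance. In the second, the family $\{\Phi_w\}$ has a \emph{waiting-invariant
norm maximizer}, that is, a single input state that is optimal for every $w$.

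Outside these cases the best input depends on a time that the encoder does not
know. An entangled codeword could, however, be well adapted to many noise
directions at once, provided that all its qubits see the same direction. This
raises two questions: (a)~how close to $\Cu$ can entangled encoding bring the
rate, and (b)~by how much can it outperform product encoding? We answer both
with optimal constants.

\subsection{Related Work}

King~\cite{King} proved additivity of the minimum output entropy and the Holevo
information for unital qubit channels. Tang, Zhu, Bai and Wang~\cite{TZBW}
recently proved additivity for qubit channels of Kraus rank at most two, using
an entropy inequality for triangular block matrices. Fang~\cite{Fang} extended
that inequality to Schatten norms and treated generalized amplitude damping.
Additivity is now known for all qubit channels~\cite{Wu,Cost}, and the minimum
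output entropy is additive for all channels with a qubit input~\cite{Input}. The
last result gives $C=\Cp$ when the channels are drawn independently from a
finite set. It does not cover a queue, where the draws are correlated.

Macchiavello and Palma~\cite{MP} showed that entangled inputs can help against
correlated noise. Closer to our setting, Schwonnek~\cite{Sch} proved that
entropic uncertainty relations for two measurements are additive, and reported
G\"uhne's observation that the singlet violates additivity for the three Pauli
measurements. Our extremal code builds on this observation, and on the use of
rotation-invariant states for communication without a shared reference
frame~\cite{BRS}. The constant $1-1/(2\ln2)$ that appears below is the
subentropy of a maximally mixed qubit~\cite{JRW}. We know of no published upper
bound on $C$ that improves on $\Cu$ for general unital qubit queue-channels.

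Our upper bound relies on the triangular inequality of~\cite{TZBW,Fang}. It also
uses Personick's theory of quantum mean-square estimation~\cite{Per}, monogamy
of steering in the spirit of~\cite{Reid}, and the known device of running a
chain rule in two opposite orders (see, e.g.,~\cite{Low}).

\subsection{Our Contributions}

Throughout, the receiver knows the waiting times and the encoder does not. For
every unital qubit queue-channel we prove (Theorem~\ref{thm:cap})
\[
   C\le(\ln2)\,\Cp+(1-\ln2)\,\Cu .
\]
Thus entanglement recovers at most a fraction $1-\ln2\approx0.307$ of the rate
that a product encoder loses by not knowing the waiting times. This answers
question~(a), and the answer to~(b) follows (Corollary~\ref{cor:gain}).

The bound comes from a statement that does not involve queues
(Theorem~\ref{thm:stab}). For every $n$-qubit state there is a random pure
product state whose mean output entropy exceeds the minimum by at most $1/\ln2$
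times as much as that of the given state. The same random product state works
for all products of unital qubit channels.

We then show that the bound is the best possible. Together with the elementary
relations $(1-\frac1{2\ln2})\Cu\le\Cp\le C$ and $\Cu\le1$, it describes the
closure of the set of attainable triples $(\Cp,C,\Cu)$
(Theorem~\ref{thm:region}). The extremal code stores the message in the way the
qubits are paired into singlets.

Sec.~\ref{sec:prelim} sets up the model and collects the tools.
Sec.~\ref{sec:upper} proves the upper bounds, and Sec.~\ref{sec:lower}
constructs the matching examples. Sec.~\ref{sec:concl} discusses what remains
open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Unital Qubit Channels}

Entropies are in bits, $S$ is the von Neumann entropy, and $h$ is the binary
entropy. For $|t|\le1$ and $x,y\in[0,1]$ put
\begin{equation}
 f(t)=1-h\Big(\frac{1+t}2\Big),\qquad
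 F(x)=f(\sqrt x)=\frac1{\ln2}\sum_{j\ge1}\frac{x^j}{2j(2j-1)},\qquad
 g(y)=1-F(1-y).
 \label{eq:fFg}
\end{equation}
The function $F$ is increasing and convex, with $F(1)=1$ and
$x/(2\ln2)\le F(x)\le x$. Hence $g$ is increasing and concave. The qubit state
$\rho(r)=\frac12(I+r\cdot\vec\sigma)$ has entropy
$1-f(|r|)=g(4\det\rho(r))$. We write $\hat r=r/|r|$, and let $\hat r$ be any
fixed unit vector if $r=0$. If $u$ is uniform on the unit sphere and $e$ is a
unit vector, then $u\cdot e$ is uniform on $[-1,1]$, and integration gives
\begin{equation}
 \EX f(u\cdot e)=c_0:=1-\frac1{2\ln2},\qquad
 \EX\,g\big(1-(u\cdot e)^2\big)=\frac1{2\ln2}.
 \label{eq:haar}
\end{equation}

A unital qubit channel acts as $\Phi(\rho(r))=\rho(Tr)$ for a real $3\times3$
matrix $T$. Up to input and output unitaries it is a Pauli channel
(see~\cite{King}). Let $s_1\ge s_2\ge s_3$ be the singular values of $T$, let
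$e_1,e_2,e_3$ be corresponding orthonormal right singular vectors, and put
$f_k=f(s_k)$. For a vector $u$ we write $u_k=u\cdot e_k$. The Holevo information
is $\chi(\Phi)=f_1$, and the minimum output entropy is $S_{\min}(\Phi)=1-f_1$.
The \emph{excess entropy} of a pure input with Bloch vector $u$ is
\[
   \Delta_\Phi(u)=S(\Phi(\rho(u)))-S_{\min}(\Phi)=f_1-f(|Tu|)\ge0 .
\]
\emph{Complete dephasing} along a unit vector $v$ is the channel with
$T=vv^{\mathsf T}$.

\begin{lemma}
\label{lem:scalar}
\begin{enumerate}
\item[(a)] The function $t\mapsto g(t^2)$ is increasing and convex on $[0,1]$.
\item[(b)] $(\ln2)\,g(y)\le\frac1{16}+\frac34y$ for $y\in[0,1]$.
\item[(c)] For every unital qubit channel $\Phi$ and every unit vector $u$,
\[
 \Delta_\Phi(u)\le(f_1-f_2)\,g(1-u_1^2)+(f_2-f_3)\,g(u_3^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:fFg}, up to the common factor $1/(2\ln2)$, the coefficients of
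$x^j$ in $F'$, $F''$ and $(1-x)F''$ are
\[
 \frac1{2j+1},\qquad\frac{j+1}{2j+3},\qquad\frac1{(2j+1)(2j+3)}\qquad(j\ge0).
\]
If two power series have positive coefficients whose ratios are monotone in $j$,
then the ratio of the series is monotone in the same direction~\cite{BK}.
Therefore $\varphi=F''/F'$ is increasing on $[0,1)$, while $(1-x)\varphi(x)$
decreases from the value $1/3$.

(a) The function is clearly increasing. With $x=1-t^2$, its second derivative is
$2F'(x)[1-2(1-x)\varphi(x)]>0$.

(b) The concave function $(\ln2)g$ lies below its tangent at $y=13/49$. This
tangent has slope $\frac7{24}\ln13=0.748\ldots<\frac34$ and intercept
$\ln14-\frac{169}{168}\ln13=0.0588\ldots<\frac1{16}$.

(c) We first show that
\begin{equation}
 \xi\mapsto F\big(a+bF^{-1}(\xi)\big)\ \text{ is concave on $[0,1]$ whenever }
 a,b\ge0,\ a+b\le1 .
 \label{eq:gerber}
\end{equation}
(The case $a=0$ is Mrs.~Gerber's lemma~\cite{WZ}.) We may assume $b>0$. At
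$\xi=F(x)$, $x<1$, the derivative is $bF'(a+bx)/F'(x)$. It is nonincreasing
provided that $b\varphi(a+bx)\le\varphi(x)$. The point $y=1-b(1-x)$ satisfies
$y\ge a+bx$ and $y\ge x$, so indeed
\[
 b\varphi(a+bx)\le b\varphi(y)=\frac{(1-y)\varphi(y)}{1-x}\le\varphi(x).
\]
Next, for $0\le x'\le x\le1$ and $b\in[0,1]$ we claim that
\begin{equation}
 F\big(bx+(1-b)x'\big)\ge F(x')+\big(F(x)-F(x')\big)F(b).
 \label{eq:two}
\end{equation}
By~\eqref{eq:gerber}, the left side minus the right side is concave in the
variable $F(x)\in[F(x'),1]$. It vanishes at $x=x'$, so it suffices to treat
$x=1$. There it is concave in $F(x')$ and vanishes at $x'=0$ and $x'=1$. This
proves~\eqref{eq:two}. Finally, (c) is a rearrangement of
\[
 F\Big(\sum_ku_k^2s_k^2\Big)\ge f_3+(f_2-f_3)F(u_1^2+u_2^2)+(f_1-f_2)F(u_1^2),
\]
which we prove for all numbers $1\ge s_1\ge s_2\ge s_3\ge0$. The left side minus
the right side is concave in $f_2\in[f_3,f_1]$ by~\eqref{eq:gerber}. At both
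endpoints it is nonnegative by~\eqref{eq:two}.
\end{proof}

\subsection{Queue-channels and Their Capacities}

We use the model of~\cite{MJC,SCJMT}. Qubits pass through a
first-come-first-served G/G/1 queue. The inter-arrival times $\tau_i$ and the
service times $\zeta_i$ form independent i.i.d.\ sequences with means
$1/\lambda$ and $1/\mu$, where $\lambda<\mu$. The waiting times, which include
service, obey
\begin{equation}
   W_{i+1}=\max(W_i-\tau_i,0)+\zeta_{i+1}.
   \label{eq:lindley}
\end{equation}
We take this Markov chain in steady state, and $W$ denotes a variable with the
stationary law $\pi$. The stationary sequence is a shift-equivariant function of
the i.i.d.\ sequence $(\tau_i,\zeta_i)$~\cite{Loynes}. Hence its consecutive
blocks of any fixed length form an ergodic process.

A \emph{unital qubit queue-channel} consists of such a queue and a measurable
family $\{\Phi_w\}_{w\ge0}$ of unital qubit channels, with matrices $T_w$. The
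encoder maps its message to an $n$-qubit state $\rho$ that does not depend on
the waiting times. The receiver gets $W_1,\dots,W_n$ and
$(\Phi_{W_1}\ot\cdots\ot\Phi_{W_n})(\rho)$, and may perform any measurement.

\begin{definition}
The capacity $C$ is the supremum of the rates, in bits per qubit, that are
achievable with vanishing average error. The capacity $\Cp$ is defined in the
same way with product codewords. We put $\Cu=\EX\,\chi(\Phi_W)$.
\end{definition}

Multiplying by $\lambda$ converts these to the rates per unit time used
in~\cite{SCJMT}. For a finite ensemble $\mathcal E$ of $m$-qubit states, let
$\chi_{\mathcal E}(w_1,\dots,w_m)$ be the Holevo quantity of its image under
$\Phi_{w_1}\ot\cdots\ot\Phi_{w_m}$. The following lemma is routine.

\begin{lemma}
\label{lem:coding}
For every unital qubit queue-channel,
\begin{equation}
 C=\sup_{m,\mathcal E}\frac1m\EX\,\chi_{\mathcal E}(W_1,\dots,W_m),\qquad
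 \Cp=\max_{|u|=1}\EX f(|T_Wu|).
 \label{eq:formulas}
\end{equation}
In particular,
\begin{equation}
 C\le\sup_{n,\rho}\frac1n\,
 \EX\big[n-S\big((\Phi_{W_1}\ot\cdots\ot\Phi_{W_n})(\rho)\big)\big].
 \label{eq:converse}
\end{equation}
Changing $\Phi_w$ on a set of $\pi$-measure $\delta$ changes $C$ by at most
$2\delta$.
\end{lemma}

\begin{proof}
The message is independent of the waiting times, so Fano's inequality and
Holevo's bound show that $C$ is at most the supremum in~\eqref{eq:formulas}.

For the reverse inequality, draw $M$ codewords independently from
$\mathcal E^{\ot k}$ and condition on the waiting times. Let $p_x$ be the
probabilities of $\mathcal E$, let $\omega_{b,x}$ be the output states in block
$b$, and put $\bar\omega_b=\sum_xp_x\omega_{b,x}$. For $0<t<1$, Hayashi's random
coding bound~\cite{Hay} gives an explicit decoder with mean error at most
\[
 4M^t\prod_{b=1}^k\sum_xp_x\Tr\big(\omega_{b,x}^{1-t}\bar\omega_b^{\,t}\big)
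 =:4M^t\prod_{b=1}^k2^{-tD_{t,b}} .
\]
The R\'enyi divergence $D_{t,b}\in[0,m]$ increases to the Holevo quantity of
block $b$ as $t\downarrow0$. Fix $R<\EX\chi_{\mathcal E}$, put
$M=\lfloor2^{kR}\rfloor$, and choose $t$ with $\EX D_{t,1}>R$. By the ergodic
theorem the bound tends to zero almost surely. By bounded convergence the error
averaged over waiting times and codebooks tends to zero, so good codebooks
exist.

Bounding the entropy of the average output by the number of qubits
gives~\eqref{eq:converse}. For product codewords the same argument gives
$\Cp\le\max_u\EX f(|T_Wu|)$. The uniform ensemble on $\rho(u)$ and $\rho(-u)$
achieves the rate $\EX f(|T_Wu|)$.

Finally, discarding $d$ output qubits lowers a Holevo quantity by between $0$
and $2d$. So changing the channel at $d$ positions changes $\chi_{\mathcal E}$
by at most $2d$. Taking expectations gives the last claim.
\end{proof}

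A queue that starts empty agrees with the stationary one after an almost surely
finite number of qubits~\cite{Loynes}. By the same proof, it has the same $C$
and $\Cp$.

\subsection{An Inequality for Triangular Block Matrices}

For matrices $X_1,X_2,X_3$ of compatible sizes and the Schatten $p$-norms, put
\[
 X=\begin{pmatrix}X_1&0\\X_2&X_3\end{pmatrix},\qquad
 N_p=\begin{pmatrix}\|X_1\|_p&0\\\|X_2\|_p&\|X_3\|_p\end{pmatrix}.
\]
Fang~\cite[Theorem~3]{Fang} proved that $\|X\|_p\le\|N_p\|_p$ for all $p\ge2$.
Equality holds at $p=2$, so we may compare right derivatives there. For a
nonzero matrix $Y$, the derivative of $\|Y\|_p^2$ at $p=2$ is
$-\frac{\ln2}2\|Y\|_2^2\,S(YY^\dagger/\|Y\|_2^2)$. Also,
$\det(N_2N_2^{\mathsf T})=\|X_1\|_2^2\|X_3\|_2^2$. For $\|X\|_2=1$ we therefore
get
\begin{equation}
 S(XX^\dagger)\ge g\big(4\|X_1\|_2^2\|X_3\|_2^2\big)
 +\sum_{k=1}^3\|X_k\|_2^2\;S\Big(\frac{X_kX_k^\dagger}{\|X_k\|_2^2}\Big),
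 \label{eq:tri}
\end{equation}
where zero blocks are omitted from the sum. This entropy inequality is due to
Tang, Zhu, Bai and Wang~\cite{TZBW}.

\section{Unital Qubit Queue-channels}
\label{sec:upper}

\subsection{Capacity When the Encoder Does Not Know the Waiting Times}

King's theorem says that the left side of~\eqref{eq:stab} below is nonnegative.
For a queue-channel we need more, because one codeword has to serve for many
different sequences of channels.

\begin{theorem}
\label{thm:stab}
For every $n$-qubit state $\rho$ there are probability measures
$\nu_1,\dots,\nu_n$ on the unit sphere, depending only on $\rho$, such that for
all unital qubit channels $\Phi_1,\dots,\Phi_n$,
\begin{equation}
 S\big((\Phi_1\ot\cdots\ot\Phi_n)(\rho)\big)-\sum_{i=1}^nS_{\min}(\Phi_i)
 \ \ge\ (\ln2)\sum_{i=1}^n\int\Delta_{\Phi_i}(u)\,d\nu_i(u).
 \label{eq:stab}
\end{equation}
The constant $\ln2$ cannot be increased, even for $n=2$.
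\end{theorem}

We prove this theorem in Sec.~\ref{sec:stab}, after drawing its consequences for
the capacity.

\begin{theorem}
\label{thm:cap}
Every unital qubit queue-channel satisfies
\begin{equation}
 c_0\,\Cu\ \le\ \Cp\ \le\ C\ \le\ (\ln2)\,\Cp+(1-\ln2)\,\Cu,\qquad\Cu\le1 .
 \label{eq:region}
\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{eq:formulas}, $\min_u\EX\Delta_{\Phi_W}(u)=\Cu-\Cp$.
Apply~\eqref{eq:stab} with $\Phi_i=\Phi_{W_i}$ and take expectations. The
measures $\nu_i$ do not depend on the waiting times, so
\[
 \EX\,S\big((\Phi_{W_1}\ot\cdots\ot\Phi_{W_n})(\rho)\big)
 \ge n(1-\Cu)+n(\ln2)(\Cu-\Cp).
\]
Together with~\eqref{eq:converse}, this gives the upper bound on $C$.

Since $u_3^2\le1-u_1^2$, Lemma~\ref{lem:scalar}(c) gives
$\Delta_\Phi(u)\le f_1\,g(1-u_1^2)$. Averaging over a uniform $u$ and over $W$,
and using~\eqref{eq:haar}, we get $\Cu-\Cp\le(1-c_0)\Cu$. The other two
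inequalities are immediate.
\end{proof}

\begin{corollary}
\label{cor:gain}
Every unital qubit queue-channel satisfies
\[
 C\le\frac{\ln2}{2\ln2-1}\,\Cp\qquad\text{and}\qquad
 C-\Cp\le\frac{1-\ln2}{2\ln2}.
\]
\end{corollary}

\begin{proof}
For the first bound, substitute $\Cu\le\Cp/c_0$ in~\eqref{eq:region}. For the
second, use $\Cu-\Cp\le1-c_0$.
\end{proof}

\begin{remark}
For complete dephasing channels, Theorem~\ref{thm:stab} is an uncertainty
relation. Measure $n$ qubits in local bases drawn from an arbitrary joint
distribution. Then, for every state, the mean Shannon entropy of the outcome
string is at least $\ln2$ times its minimum over product states. G\"uhne's
example in~\cite{Sch} has ratio $3/4$, and the infimum of the ratio is exactly
$\ln2$.
\end{remark}

\subsection{Stability of Additivity}
\label{sec:stab}

The proof of Theorem~\ref{thm:stab} rests on two lemmas. For a unital qubit
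channel $\Phi$ and $|r|\le1$, define
\[
   \gamma_\Phi(r)=F\big(|Tr|^2+s_3^2(1-|r|^2)\big).
\]
The first lemma replaces one channel use by a measurement of its input.

\begin{lemma}
\label{lem:step}
Let $\Phi$ be a unital channel on a qubit $A$, and let $\rho_{AB}$ be a
finite-dimensional state with $\rho_A=\rho(r)$. There is a finite POVM on $A$,
depending only on $\Phi$ and $r$, such that
\[
 S\big((\Phi\ot\id)(\rho_{AB})\big)\ge1-\gamma_\Phi(r)+\sum_zp_z\,S(\rho_{B|z}).
\]
Here $p_z$ is the probability of outcome $z$, and $\rho_{B|z}$ is the state of
$B$ given $z$.
\end{lemma}

The second lemma limits how well two disjoint systems can both steer a qubit
towards a good input. Fix a finite-dimensional state $\rho_{LAR}$, where $A$ is
a qubit. A \emph{left vector} is the random Bloch vector of $A$ conditioned on
the outcome of some finite POVM on $L$. A \emph{right vector} is defined in the
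same way with a POVM on $R$.

\begin{lemma}
\label{lem:site}
There is a probability measure $\nu$ on the unit sphere, depending only on
$\rho_{LAR}$, such that for every unital qubit channel $\Phi$, every left vector
$r$ and every right vector $r'$,
\begin{equation}
 \chi(\Phi)-\tfrac12\EX\big[\gamma_\Phi(r)+\gamma_\Phi(r')\big]
 \ge(\ln2)\int\Delta_\Phi(u)\,d\nu(u).
 \label{eq:site}
\end{equation}
\end{lemma}

The lemmas are proved in the next two subsections.

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Apply Lemma~\ref{lem:step} with $A$ the first input qubit and $B$ the outputs of
$\Phi_2,\dots,\Phi_n$. Each $\rho_{B|z}$ is the image under
$\Phi_2\ot\cdots\ot\Phi_n$ of the conditional state of the remaining inputs. So
the lemma applies to it in turn. After $n$ steps we obtain
\begin{equation}
 n-S\big((\Phi_1\ot\cdots\ot\Phi_n)(\rho)\big)
 \le\sum_{i=1}^n\EX\,\gamma_{\Phi_i}(r^{(i)}).
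 \label{eq:chain}
\end{equation}
Here $r^{(i)}$ is the Bloch vector of qubit $i$ conditioned on the outcome of a
finite measurement of qubits $1,\dots,i-1$. This measurement depends only on
$\rho$ and $\Phi_1,\dots,\Phi_{i-1}$.

View $\rho$ as a state of $L=\{1,\dots,i-1\}$, $A=\{i\}$ and
$R=\{i+1,\dots,n\}$, and let $\nu_i$ be the measure given by
Lemma~\ref{lem:site}. Then $r^{(i)}$ is a left vector. Processing the qubits in
the opposite order gives~\eqref{eq:chain} with right vectors. We average the two
inequalities and apply~\eqref{eq:site} for each $i$. Since
$S_{\min}(\Phi_i)=1-\chi(\Phi_i)$, this gives~\eqref{eq:stab}.

For optimality, let $\rho$ be the singlet, and let $\Phi_1=\Phi_2$ be complete
dephasing along $v$. The left side of~\eqref{eq:stab} equals $1$ for every $v$.
By~\eqref{eq:haar}, the sum on the right has mean $1/\ln2$ over a uniform $v$,
whatever $\nu_1$ and $\nu_2$ are.
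\end{proof}

\subsection{Replacing a Channel by a Measurement}

Inequalities like Lemma~\ref{lem:step} underlie the additivity proofs
in~\cite{Shor,King,TZBW}. Additivity would already follow with $s_1$ in place of
$s_3$ in $\gamma_\Phi$. We need $s_3$, because it credits a mixed input with
extra output entropy. As in~\cite{King,Fang}, we split the channel into simpler
maps in a way that depends on the input. The determinant constraint below is
modelled on Wootters's decomposition into states of equal
concurrence~\cite{Woo}.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
If $|r|=1$, then $\rho_{AB}$ is a product state and the trivial POVM gives
equality. So let $|r|<1$. After input and output unitaries, $\Phi$ is a Pauli
channel with probabilities $p_0,\dots,p_3$, and we can label the axes so that
$|p_0-p_1-p_2+p_3|=s_3$. Put
\[
 (K_0,K_1,K_2,K_3)=(I,\sigma_1,\sigma_2,\mathrm i\sigma_3),\qquad
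 J=\diag(1,-1,-1,1).
\]
For $x\in\mathbb C^4$, the operator $K(x)=\sum_ax_aK_a$ has
$\det K(x)=x^{\mathsf T}Jx$.

\emph{Reduction to two Kraus operators.} Each real positive semidefinite
$4\times4$ matrix $G$ defines a completely positive map
$\Psi_G(\cdot)=\sum_{a,b}G_{ab}K_a(\cdot)K_b^\dagger$. For
$G_0=\diag(p_0,\dots,p_3)$ this map is $\Phi$. Consider the closed convex set
\[
 \mathcal G=\{G\succeq0:\ \Psi_G(\rho_A)=\Phi(\rho_A),\ \Tr(GJ)=\Tr(G_0J)\}.
\]
It is bounded, since $1=\Tr\Psi_G(\rho_A)\ge(1-|r|)\Tr G$. It is defined by five
real linear equations, so its extreme points have rank at most two~\cite{Pat}.
Indeed, if $G$ has rank at least three, the real symmetric matrices supported on
its range form a space of dimension at least six. Then $G$ can be moved in two
opposite directions within $\mathcal G$.

Write $G_0=\sum_j\theta_jG_j$ as a finite convex combination of extreme points.
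Each $\omega_j=(\Psi_{G_j}\ot\id)(\rho_{AB})$ has trace one, and concavity of
the entropy gives
\begin{equation}
 S\big((\Phi\ot\id)(\rho_{AB})\big)\ge\sum_j\theta_jS(\omega_j).
 \label{eq:mix}
\end{equation}

\emph{Triangular form.} Fix $j$, and write
$G_j=xx^{\mathsf T}+yy^{\mathsf T}$ with $x,y\in\mathbb R^4$. The quadratic form
$q(b_1,b_2)=\det K(b_1x+b_2y)$ has real coefficients, and
\begin{equation}
 q(b_1,b_2)+q(b_2,-b_1)=(b_1^2+b_2^2)\Tr(G_jJ),\qquad|\Tr(G_jJ)|=s_3 .
 \label{eq:q}
\end{equation}
Choose a unit vector $(b_1,b_2)\in\mathbb C^2$ with $q(b_1,b_2)=0$. The
operators $M=K(\bar b_2x-\bar b_1y)$ and $M'=K(b_1x+b_2y)$ arise from $K(x)$ and
$K(y)$ by a unitary mixing, so they are Kraus operators for $\Psi_{G_j}$. We
have $\det M'=0$ and $\det M=\overline{q(b_2,-b_1)}$. By~\eqref{eq:q},
$|\det M|\le s_3$.

Since $M'$ is singular, there is an orthonormal output basis in which
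\[
 M=\begin{pmatrix}m_1\\m_2\end{pmatrix},\qquad
 M'=\begin{pmatrix}0\\m_3\end{pmatrix}
\]
for some row vectors $m_1,m_2,m_3$. Put $X_k=(m_k\ot I)\rho_{AB}^{1/2}$. In this
basis $\omega_j=XX^\dagger$, where $X$ is the triangular matrix
in~\eqref{eq:tri}. Moreover,
\begin{equation}
 X_kX_k^\dagger=\Tr_A\big[(m_k^\dagger m_k\ot I)\rho_{AB}\big],\qquad
 \|X_k\|_2^2=m_k\rho_Am_k^\dagger .
 \label{eq:blocks}
\end{equation}
Taking determinants in
$\Phi(\rho_A)=M\rho_AM^\dagger+\diag(0,\|X_3\|_2^2)$ gives
\[
 \det\Phi(\rho_A)=|\det M|^2\det\rho_A+\|X_1\|_2^2\|X_3\|_2^2 .
\]
Hence $4\|X_1\|_2^2\|X_3\|_2^2\ge1-|Tr|^2-s_3^2(1-|r|^2)$. So the first term on
the right of~\eqref{eq:tri} is at least $1-\gamma_\Phi(r)$.

\emph{The measurement.} Restoring the index $j$, put
$E_{jk}=\theta_jm_{jk}^\dagger m_{jk}$. These operators depend only on $\Phi$
and $r$, and they sum to $I$ because $\sum_j\theta_j\Psi_{G_j}=\Phi$ preserves
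the trace. By~\eqref{eq:tri}, \eqref{eq:mix} and~\eqref{eq:blocks}, the lemma
holds for this POVM.
\end{proof}

\subsection{Steering a Qubit from Two Sides}

We begin with two facts about left and right vectors. First, a POVM on $L$ and a
POVM on $R$ can be performed together. Let $r$ and $r'$ be the corresponding
left and right vectors, and let $r''$ be the Bloch vector of $A$ given both
outcomes. Then
\begin{equation}
 |r''|\le1,\qquad\EX[r''\mid\text{outcome on }L]=r,\qquad
 \EX[r''\mid\text{outcome on }R]=r'.
 \label{eq:joint}
\end{equation}

Second, there is a positive semidefinite $3\times3$ matrix $Q_L$ such that
\begin{equation}
 \max_{\text{left vectors }r}\EX(e\cdot r)^2=e^{\mathsf T}Q_Le
 \qquad\text{for all }e\in\mathbb R^3 .
 \label{eq:personick}
\end{equation}
This is Personick's result~\cite{Per}, and we recall its proof. On the support
of $\rho_L$, let $Y_e$ be the Hermitian solution of
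$\frac12(\rho_LY_e+Y_e\rho_L)=\Tr_A[(I\ot e\cdot\vec\sigma)\rho_{LA}]$. It is
linear in $e$, so $\Tr(\rho_LY_e^2)$ is a quadratic form $e^{\mathsf T}Q_Le$.
Given a POVM $\{E_z\}$ on this support, let $y_z$ be the value of $e\cdot r$ at
outcome $z$, and put $Y=\sum_zy_zE_z$. Then $Y^2\preceq\sum_zy_z^2E_z$, and the
Cauchy--Schwarz inequality gives
\[
 \EX(e\cdot r)^2=\operatorname{Re}\Tr(\rho_LYY_e)
 \le\big(\EX(e\cdot r)^2\big)^{1/2}\big(e^{\mathsf T}Q_Le\big)^{1/2}.
\]
The spectral measurement of $Y_e$ gives $\EX(e\cdot r)^2=e^{\mathsf T}Q_Le$.
This proves~\eqref{eq:personick}. We define $Q_R$ in the same way.

Together these facts give a monogamy relation. Let $e$ be a unit vector, let $r$
be a left vector, and let $r'$ be the right vector that is optimal for $e$.
By~\eqref{eq:joint} and Jensen's inequality,
\begin{equation}
 \EX\big[|r|^2-(e\cdot r)^2\big]\le\EX\big[|r''|^2-(e\cdot r'')^2\big]
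 \le1-\EX(e\cdot r')^2=1-e^{\mathsf T}Q_Re .
 \label{eq:mono}
\end{equation}
The same holds with left and right exchanged.

\begin{proof}[Proof of Lemma~\ref{lem:site}]
We distinguish two cases, according to how pure the two sides can make $A$.
Which case holds depends only on $\rho_{LAR}$.

\emph{Case 1: some left vector $a$ and some right vector $a'$ satisfy
$\eta:=\frac12\EX[|a|^2+|a'|^2]>\frac34$.} Fix such $a$ and $a'$, and define a
probability measure $\nu$ by
\[
 \int\phi\,d\nu=\frac1{2\eta}\EX\big[|a|^2\phi(\hat a)+|a'|^2\phi(\hat a')\big].
\]
Given $\Phi$, put $\tilde\gamma(x)=F\big(|Tx|^2+s_1^2(1-|x|^2)\big)$, so that
$\tilde\gamma\ge\gamma_\Phi$ on the unit ball. The function $\gamma_\Phi$ is
convex, because $T^{\mathsf T}T\succeq s_3^2I$ and $F$ is increasing and convex.
On the other hand, $\tilde\gamma(x)=1-g(N(x)^2)$, where
\[
 N(x)=\big(1-s_1^2+x^{\mathsf T}(s_1^2I-T^{\mathsf T}T)x\big)^{1/2}
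\]
is convex. So $\tilde\gamma$ is concave by Lemma~\ref{lem:scalar}(a).

Let $r$ be any left vector, and apply~\eqref{eq:joint} to the pair $r,a'$.
Jensen's inequality gives
\[
 \EX\gamma_\Phi(r)\le\EX\gamma_\Phi(r'')\le\EX\tilde\gamma(r'')
 \le\EX\tilde\gamma(a')\le\EX\big[|a'|^2f(|T\hat a'|)+(1-|a'|^2)f_1\big],
\]
where the last step uses the convexity of $F$. That is,
$f_1-\EX\gamma_\Phi(r)\ge\EX[|a'|^2\Delta_\Phi(\hat a')]$. Exchanging left and
right and averaging, we obtain~\eqref{eq:site} with the larger constant
$\eta>\frac34>\ln2$.

\emph{Case 2: $\frac12\EX[|r|^2+|r'|^2]\le\frac34$ for all left vectors $r$ and
right vectors $r'$.} For $|x|\le1$, the convexity of $F$ gives
$\gamma_\Phi(x)\le\sum_kf_kx_k^2+f_3(1-|x|^2)$. Hence the left side
of~\eqref{eq:site} is at least $(f_1-f_2)D_1+(f_2-f_3)D_2$, where
\[
 D_1=1-\tfrac12\EX[r_1^2+r_1'^2],\qquad
 D_2=1-\tfrac12\EX[r_1^2+r_2^2+r_1'^2+r_2'^2].
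\]
By Lemma~\ref{lem:scalar}(c), it is enough to find a single $\nu$ such that
\begin{equation}
 (\ln2)\int g(1-u_1^2)\,d\nu\le D_1,\qquad(\ln2)\int g(u_3^2)\,d\nu\le D_2
 \label{eq:goal}
\end{equation}
for all $r,r'$ and all orthonormal bases $e_1,e_2,e_3$. We do this in three
steps.

\emph{Step 1: bounding $D_1$ and $D_2$.} Put $Q_0=\frac12(Q_L+Q_R)$. The
hypothesis of Case~2 and~\eqref{eq:personick} give $Q_0\preceq\frac34I$.
By~\eqref{eq:personick} and~\eqref{eq:mono},
$d^{\mathsf T}Q_Ld+e^{\mathsf T}Q_Re\le1$ for all orthonormal $d,e$. So any two
of the three eigenvalues of $Q_0$ sum to at most one. Moreover,
\[
 D_1\ge1-e_1^{\mathsf T}Q_0e_1,\qquad
 D_2\ge\max\big\{\tfrac14,\ e_3^{\mathsf T}Q_0e_3,\
 1-\Tr Q_0+e_3^{\mathsf T}Q_0e_3\big\}.
\]
The bound on $D_1$ is~\eqref{eq:personick}. The three bounds on $D_2$ come from
the hypothesis of Case~2, from~\eqref{eq:mono}, and from~\eqref{eq:personick}
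applied to $e_1$ and $e_2$, respectively.

If $\Tr Q_0\ge1$, put $Q=Q_0$. Otherwise obtain $Q$ by raising the eigenvalues
of $Q_0$, keeping each at most $\frac34$, until they sum to one. In that event
$0\preceq Q-Q_0\preceq(1-\Tr Q_0)I$. In both situations the eigenvalues
$q_1\ge q_2\ge q_3$ of $Q$ satisfy
\begin{equation}
 q_1\le\tfrac34,\qquad q_1+q_2\le1\le q_1+q_2+q_3 ,
 \label{eq:poly}
\end{equation}
and we have
\begin{equation}
 D_1\ge1-e_1^{\mathsf T}Qe_1,\qquad
 D_2\ge\max\{\tfrac14,e_3^{\mathsf T}Qe_3\}
 \ge\tfrac1{16}+\tfrac34e_3^{\mathsf T}Qe_3 .
 \label{eq:D}
\end{equation}

\emph{Step 2: constructing $\nu$.} If $Q=\frac12I$, put $\delta=0$ and omit the
terms with $Q'$ and $\Sigma$ below. Otherwise~\eqref{eq:poly} forces
$\Tr Q<\frac32$. Follow the ray $\frac12I+t(Q-\frac12I)$, $t\ge1$, until the
trace equals $1$ or the largest eigenvalue equals $\frac34$, and call the
endpoint $Q'$. The condition $q_1+q_2\le1$ is preserved along the ray. Thus
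\[
 Q=(1-\delta)\tfrac12I+\delta Q'\qquad\text{for some }\delta\in(0,1],
\]
and the eigenvalues $q_1'\ge q_2'\ge q_3'$ of $Q'$ also satisfy~\eqref{eq:poly}.
In particular, $q_3'\ge\Tr Q'-1\ge0$.

There is a matrix $\Sigma\succeq0$ of trace one with
\begin{equation}
 \Sigma\preceq Q'\preceq\tfrac3{16}I+\tfrac34\Sigma .
 \label{eq:Sigma}
\end{equation}
Indeed, if $\Tr Q'=1$, take $\Sigma=Q'$. Otherwise $q_1'=\frac34$ and
$q_3'\le q_2'\le\frac14$, so $\epsilon=\frac12(\Tr Q'-1)$ lies in $[0,\frac18]$.
Take $\Sigma=\diag(\frac34,q_2'-\epsilon,q_3'-\epsilon)$ in an eigenbasis of
$Q'$. Then $\Sigma\succeq0$ because $q_3'\ge2\epsilon$, and~\eqref{eq:Sigma}
holds because $q_k'+3\epsilon\le\frac34$ for $k=2,3$.

Let $\nu_\Sigma$ be the measure on an orthonormal eigenbasis of $\Sigma$ whose
weights are the eigenvalues. Let $\nu_0$ be the uniform measure on the sphere.
We take
\[
 \nu=(1-\delta)\nu_0+\delta\nu_\Sigma ,
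\]
which depends only on $Q_0$.

\emph{Step 3: verifying~\eqref{eq:goal}.} We use~\eqref{eq:haar} for $\nu_0$,
Lemma~\ref{lem:scalar}(b) for $\nu_\Sigma$, and then~\eqref{eq:Sigma}:
\begin{align*}
 (\ln2)\int g(1-u_1^2)\,d\nu
 &\le\frac{1-\delta}2+\delta\Big(\frac{13}{16}-\frac34e_1^{\mathsf T}\Sigma e_1\Big)\\
 &\le\frac{1-\delta}2+\delta\big(1-e_1^{\mathsf T}Q'e_1\big)
 =1-e_1^{\mathsf T}Qe_1 .
\end{align*}
Next, $\int uu^{\mathsf T}d\nu=\frac{1-\delta}3I+\delta\Sigma\preceq Q$, so
Lemma~\ref{lem:scalar}(b) gives
\[
 (\ln2)\int g(u_3^2)\,d\nu\le\tfrac1{16}+\tfrac34e_3^{\mathsf T}Qe_3 .
\]
By~\eqref{eq:D}, both inequalities in~\eqref{eq:goal} follow.
\end{proof}

\section{Dephasing Queue-channels}
\label{sec:lower}

\subsection{A Singlet Code}

The singlet $\psi$ gives opposite outcomes along every common axis. No other
two-qubit state does so, and a single pair therefore leaves no room for a
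message. We instead encode the message in the choice of which qubits are paired.

\textbf{Encoding:} Fix an even $m$. For each perfect matching of
$\{1,\dots,m\}$, prepare a singlet on each matched pair. Use the uniform
ensemble of these states on each block of $m$ consecutive qubits.

\begin{lemma}
\label{lem:singlet}
Let $m$ be even and $d_m=\binom m{m/2}/(m/2+1)$. Every unital qubit
queue-channel satisfies
\[
 C\ge\frac{\log_2d_m}m-\frac12\max_{1\le i<j\le m}
 \EX\,S\big((\Phi_{W_i}\ot\Phi_{W_j})(\psi)\big).
\]
\end{lemma}

\begin{proof}
The average state of the ensemble is permutation invariant and is supported on
the subspace of total spin zero. By Schur--Weyl duality, this subspace is an
irreducible representation of the symmetric group, of dimension $d_m$. So the
average state is maximally mixed on it. Unital channels do not decrease entropy,
so the average output has entropy at least $\log_2d_m$. The output for each
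matching is a product of $m/2$ noisy singlets. The claim now follows from
Lemma~\ref{lem:coding}.
\end{proof}

Note that $\frac1m\log_2d_m\to1$ as $m\to\infty$. We use this code on the M/M/1
queue with $\lambda=1$ and $\mu=1+\kappa$. There $\kappa W$ is exponential with
mean one, so $Z_i=e^{-\kappa W_i}$ is uniform on $(0,1)$.
By~\eqref{eq:lindley}, $|W_{i+1}-W_i|\le\tau_i+\zeta_{i+1}$. Hence, for fixed
$i$ and $j$,
\begin{equation}
 \EX|Z_i-Z_j|\le\kappa\,\EX|W_i-W_j|\le2\kappa|i-j|\longrightarrow0
 \qquad\text{as }\kappa\to0 .
 \label{eq:heavy}
\end{equation}

\subsection{The Attainable Capacities}

The triples $(\Cp,C,\Cu)$ that satisfy~\eqref{eq:region} form the tetrahedron
with vertices
\[
 (0,0,0),\qquad(1,1,1),\qquad(c_0,c_0,1),\qquad(c_0,\tfrac12,1).
\]

\begin{theorem}
\label{thm:region}
This tetrahedron is the closure of the set of triples $(\Cp,C,\Cu)$ of unital
qubit queue-channels. Each of its points is a limit of triples of M/M/1
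queue-channels in which $\Phi_w$ takes finitely many values. In particular, the
constants in Theorem~\ref{thm:cap} and Corollary~\ref{cor:gain} are optimal.
\end{theorem}

\begin{proof}
One inclusion is Theorem~\ref{thm:cap}. For the other, note that every point of
the tetrahedron has the form
\[
 (\beta+c_0\alpha,\ C^*,\ \beta+\alpha),\qquad
 \alpha,\beta\ge0,\quad\alpha+\beta\le1,\quad
 \beta+c_0\alpha\le C^*\le\beta+\tfrac12\alpha .
\]
Fix such a point and $\epsilon>0$. Choose unit vectors $v_1,\dots,v_N$ with
\[
 c_N:=\max_{|u|=1}\frac1N\sum_{j=1}^Nf(u\cdot v_j)\in[c_0,c_0+\epsilon].
\]
This is possible by~\eqref{eq:haar}, because empirical measures can approximate
the uniform measure weakly and the functions $v\mapsto f(u\cdot v)$ are
equicontinuous.

\emph{The noise.} Split $(0,1]$ into intervals $I_{\mathrm{id}}$,
$I_{\mathrm{deph}}$ and $I_0$ of lengths $\beta$, $\alpha$ and $1-\alpha-\beta$.
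Split $I_{\mathrm{deph}}$ into $N\ell$ equal cells. A \emph{labelling} assigns
each label $j\in\{1,\dots,N\}$ to exactly $\ell$ cells. Given a labelling, put
\[
 T_w=\begin{cases}
 I&\text{if }e^{-\kappa w}\in I_{\mathrm{id}},\\
 v_jv_j^{\mathsf T}&\text{if }e^{-\kappa w}\text{ lies in a cell with label }j,\\
 0&\text{if }e^{-\kappa w}\in I_0 .
 \end{cases}
\]
For all $\kappa$ and $\ell$ and every labelling, $\Cu=\beta+\alpha$ and
$\Cp=\beta+c_N\alpha$. It remains to adjust $C$.

\emph{A slowly varying axis.} In the \emph{sorted} labelling, the first $\ell$
cells have label $1$, the next $\ell$ have label $2$, and so on. Then
$\Phi_{W_i}$ is a step function of $Z_i$, and this function depends on neither
$\ell$ nor $\kappa$. By~\eqref{eq:heavy}, $\Pr(\Phi_{W_i}\ne\Phi_{W_j})\to0$ as
$\kappa\to0$. When both halves of a singlet see the same channel, the output
entropy is $0$, $1$ or $2$ in the three cases above. So the bound in
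Lemma~\ref{lem:singlet} tends to
\[
 \frac{\log_2d_m}m-\frac12\big(\alpha+2(1-\alpha-\beta)\big).
\]
We choose $m$ large and then fix $\kappa$ small. For every $\ell$, the sorted
labelling then has $C\ge\beta+\frac12\alpha-\epsilon\ge C^*-\epsilon$.

\emph{A rapidly varying axis.} In the \emph{cyclic} labelling, the labels
$1,\dots,N$ are repeated $\ell$ times. To bound $C$ we use~\eqref{eq:chain}.
Since $s_3\le|T\hat r|$, we have $\gamma_\Phi(r)\le f(|T\hat r|)$. Given all the
waiting times, the law of $r^{(i)}$ depends only on
$\Phi_{W_1},\dots,\Phi_{W_{i-1}}$, which take finitely many values.
So~\eqref{eq:converse}, \eqref{eq:chain} and the Markov property give
\begin{equation}
 C\le\EX\max_{|u|=1}\EX\big[f(|T_{W_2}u|)\mid W_1\big].
 \label{eq:causal}
\end{equation}
Given $W_1$, the variable $Z_2$ has a density, because the service time
$\zeta_2$ has one. As $\ell\to\infty$, the conditional probability of each label
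therefore tends to $\frac1N\Pr(Z_2\in I_{\mathrm{deph}}\mid W_1)$. This is clear
for a continuous density, and it follows in general by approximation in $L^1$.
By dominated convergence, the right side of~\eqref{eq:causal} tends to
$\beta+c_N\alpha$. Hence we can fix $\ell\ge4/\epsilon$ such that the cyclic
labelling has $C\le\beta+c_0\alpha+2\epsilon\le C^*+2\epsilon$.

\emph{Interpolation.} Pass from the sorted labelling to the cyclic one by
exchanging the labels of two cells at a time. Each exchange alters $\Phi_w$ on a
set of $\pi$-measure at most $2/\ell$. By Lemma~\ref{lem:coding}, it changes $C$
by at most $\epsilon$. So some labelling along the way has
$|C-C^*|\le2\epsilon$, as required.

At the vertex $(c_0,\frac12,1)$, equality holds in $c_0\Cu\le\Cp$, in the upper
bound on $C$ in~\eqref{eq:region}, and in both bounds of
Corollary~\ref{cor:gain}. This proves the last assertion.
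\end{proof}

\begin{remark}
In the examples that approach $(c_0,\frac12,1)$, every $\Phi_w$ is a complete
dephasing. The receiver then loses nothing by measuring each qubit along its
known axis. So the largest gain from entangled encoding is approached with
product decoding. For memoryless channels, by contrast, entangled encoding gives
no gain under product decoding~\cite{KR}.
\end{remark}

\subsection{A Buffer with a Static Environment}

The noise in Theorem~\ref{thm:region} was designed to be extremal. A smaller
gain already occurs for a time-independent Hamiltonian. Suppose that each qubit
is coupled, while it waits, to its own maximally mixed spin through
\[
 \omega\kappa\big(\tfrac12\sigma_1\ot|0\rangle\langle0|
 +\sigma_3\ot|1\rangle\langle1|\big).
\]
Put $\theta=\omega\kappa w$. Then $\Phi_w$ applies
$U=e^{-\mathrm i\theta\sigma_1/2}$ or $V=e^{-\mathrm i\theta\sigma_3}$ with
equal probability. Hence $T_w=\frac12(R_x(\theta)+R_z(2\theta))$, where $R_x$
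and $R_z$ are the rotations about the $x$ and $z$ axes. The rotation
$R_x(\theta)^{\mathsf T}R_z(2\theta)$ has a fixed axis, so $s_1=1$ and $\Cu=1$.

As $\omega\to\infty$, the angle $\omega\kappa W$ becomes uniform modulo $2\pi$.
For a uniform $\theta$, the mean of $R_x(\theta)^{\mathsf T}R_z(2\theta)$ is the
product of the projections onto the $x$ and $z$ axes, which is zero. Therefore
$\Cp\le\max_u\EX|T_Wu|^2\to\frac12$.

Now write $UV^\dagger=aI+\mathrm i\sqrt{1-a^2}\;v\cdot\vec\sigma$, where
$a=\cos(\theta/2)\cos\theta$ and $v$ is a unit vector. The singlet is invariant
under $U\ot U$ and $V\ot V$. On the singlet, $U\ot V$ and $V\ot U$ act as
$UV^\dagger\ot I$ and its adjoint. So $(\Phi_w\ot\Phi_w)(\psi)$ has eigenvalues
$\frac12(1\pm a^2),0,0$, and its entropy is $1-f(a^2)\le1-a^4/(2\ln2)$. For a
uniform $\theta$ we have $\EX a^4=\frac{11}{64}$, and
$\frac12+\frac{11}{256\ln2}>0.561$. Take $\omega$ and $m$ large and then
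$\kappa$ small. Lemma~\ref{lem:singlet}, \eqref{eq:heavy} and the continuity of
the entropy give
\[
 \Cp<0.51,\qquad C>0.56 .
\]
For the same queue-channel, Theorem~\ref{thm:cap} lowers the upper bound from
$\Cu=1$ to $C<0.67$.

\section{Conclusion and Outlook}
\label{sec:concl}

We have determined how far the results of~\cite{SCJMT} extend when the encoder
does not know the waiting times and no input is optimal at all of them. Product
encoding can then be strictly suboptimal, yet no encoding closes more than a
fraction $1-\ln2$ of its gap to $\Cu$. Knowledge of the waiting times at the
encoder closes the whole gap~\cite{SCJMT}. For unital qubit noise, that
knowledge is therefore worth at least $1/(1-\ln2)>3.25$ times as much as
entangled encoding.

Three questions remain open. First, our examples use heavy traffic and noise
that is not a Markov semigroup in $w$. The upper bounds also hold for semigroups
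and at any fixed load, but we do not know the best constants under either
restriction. Second, our bounds depend only on the law of a single waiting time,
and for a given queue the exact capacity is still the regularized expression
in~\eqref{eq:formulas}. Third, we do not know whether the factor
$\ln2/(2\ln2-1)$ also bounds the gain for non-unital qubit noise.

\begin{thebibliography}{99}

\bibitem{CJM} A.~Chatterjee, K.~Jagannathan and P.~Mandayam, ``Qubits through
queues: The capacity of channels with waiting time dependent errors,''
arXiv:1804.00906, 2018.

\bibitem{MJC} P.~Mandayam, K.~Jagannathan and A.~Chatterjee, ``The classical
capacity of additive quantum queue-channels,'' \emph{IEEE J. Sel. Areas Inf.
Theory}, vol.~1, no.~2, 2020. arXiv:1906.01356.

\bibitem{SCJMT} V.~Siddhu, A.~Chatterjee, K.~Jagannathan, P.~Mandayam and
S.~Tayur, ``Unital qubit queue-channels: Classical capacity and product
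decoding,'' arXiv:2110.02800, 2021.

\bibitem{King} C.~King, ``Additivity for unital qubit channels,''
\emph{J. Math. Phys.}, vol.~43, p.~4641, 2002.

\bibitem{TZBW} Z.~Tang, C.~Zhu, G.~Bai and X.~Wang, ``Classical capacity and
entanglement cost of the amplitude damping channel,'' arXiv:2609.28592, 2026.

\bibitem{Fang} K.~Fang, ``The classical capacity of generalized
amplitude-damping channels and its strong-converse exponent,''
arXiv:2609.14621, 2026.

\bibitem{Wu} P.~Wu, ``Classical communication over quantum channels: does
entanglement help in nature?'' arXiv:2610.40585, 2026.

\bibitem{Cost} ``Entanglement cost of all qubit-qudit states,''
arXiv:2612.26557, 2026.

\bibitem{Input} ``Strong additivity of minimum output von Neumann entropy for
all qubit-input channels,'' arXiv:2612.35180, 2026.

\bibitem{MP} C.~Macchiavello and G.~M.~Palma, ``Entanglement-enhanced
information transmission over a quantum channel with correlated noise,''
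\emph{Phys. Rev. A}, vol.~65, 050301(R), 2002.

\bibitem{Sch} R.~Schwonnek, ``Additivity of entropic uncertainty relations,''
\emph{Quantum}, vol.~2, p.~59, 2018.

\bibitem{BRS} S.~D.~Bartlett, T.~Rudolph and R.~W.~Spekkens, ``Classical and
quantum communication without a shared reference frame,'' \emph{Phys. Rev.
Lett.}, vol.~91, 027901, 2003.

\bibitem{JRW} R.~Jozsa, D.~Robb and W.~K.~Wootters, ``Lower bound for accessible
information in quantum mechanics,'' \emph{Phys. Rev. A}, vol.~49, p.~668, 1994.

\bibitem{Per} S.~D.~Personick, ``Application of quantum estimation theory to
analog communication over quantum channels,'' \emph{IEEE Trans. Inf. Theory},
vol.~17, p.~240, 1971.

\bibitem{Reid} M.~D.~Reid, ``Monogamy inequalities for the
Einstein--Podolsky--Rosen paradox and quantum steering,'' \emph{Phys. Rev. A},
vol.~88, 062108, 2013.

\bibitem{Low} ``Quantum capacity of all low-noise channels: exact solution and
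high orders,'' arXiv:2612.20522, 2026, Appendix~A.

\bibitem{BK} M.~Biernacki and J.~Krzy\.z, ``On the monotonity of certain
functionals in the theory of analytic functions,'' \emph{Ann. Univ. Mariae
Curie-Sk{\l}odowska Sect. A}, vol.~9, p.~135, 1955.

\bibitem{WZ} A.~D.~Wyner and J.~Ziv, ``A theorem on the entropy of certain
binary sequences and applications: Part~I,'' \emph{IEEE Trans. Inf. Theory},
vol.~19, p.~769, 1973.

\bibitem{Loynes} R.~M.~Loynes, ``The stability of a queue with non-independent
inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~58,
p.~497, 1962.

\bibitem{Hay} M.~Hayashi, ``Error exponent in asymmetric quantum hypothesis
testing and its application to classical-quantum channel coding,'' \emph{Phys.
Rev. A}, vol.~76, 062301, 2007.

\bibitem{Shor} P.~W.~Shor, ``Additivity of the classical capacity of
entanglement-breaking quantum channels,'' \emph{J. Math. Phys.}, vol.~43,
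p.~4334, 2002.

\bibitem{Woo} W.~K.~Wootters, ``Entanglement of formation of an arbitrary state
of two qubits,'' \emph{Phys. Rev. Lett.}, vol.~80, p.~2245, 1998.

\bibitem{Pat} G.~Pataki, ``On the rank of extreme matrices in semidefinite
programs and the multiplicity of optimal eigenvalues,'' \emph{Math. Oper. Res.},
vol.~23, p.~339, 1998.

\bibitem{KR} C.~King and M.~B.~Ruskai, ``Capacity of quantum channels using
product measurements,'' \emph{J. Math. Phys.}, vol.~42, p.~87, 2001.

\end{thebibliography}

\end{document}
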